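\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Wb}{\overline{\boldsymbol{W}}}
\newcommand{\Lap}{\boldsymbol{L}}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Sharp Bounds on the Gain from Non-Uniform Clocks in the Gossip Algorithm over Classical \& Quantum Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jafarizadeh showed that randomized gossip attains the optimal convergence rate of continuous-time consensus once the clock rates of the agents are optimized, and that uniform clocks fall short on several topologies.
This paper determines how far they can fall short and how much non-uniformity is needed.
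Rates are measured by the spectral gap of the gossip operator, and the transition probabilities are always optimized.
Over connected networks of $N$ agents, the largest ratio of the non-uniform optimum to the uniform one is $9N/100+9/20+O(1/N)$.
For large $N$ it is attained by two cliques of sizes $N/5+O(1)$ and $4N/5+O(1)$ joined by a path of three edges.
For degrees at most $\Delta$, where $3\le\Delta=N^{o(1)}$, the largest ratio is $(1+o(1))N/(8\log_{\Delta-1}N)$.
On every connected network the continuous-time optimum can be reached with no agent initiating more than a fraction $1/6+\sqrt{2/(N-1)}$ of the exchanges, and the constant $1/6$ is best possible.
For every smaller cap on this fraction, the worst-case loss is determined up to a factor $1+O(N^{-1/2})$.
The same results hold for quantum gossip on qudits.
\end{abstract}

\section{Introduction}

Sensor arrays, vehicle fleets and clusters of processors often have to agree on an average without a coordinator.
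In the gossip algorithm of Boyd, Ghosh, Prabhakar and Shah \cite{Boyd}, each agent carries a Poisson clock, and at each tick it averages its value with that of a random neighbor.
All clocks have the same rate, and the choice of neighbor is tuned to maximize the spectral gap of the mean update.
Mazzarella, Sarlette and Ticozzi \cite{MST} carried the algorithm over to quantum networks, where it symmetrizes the joint state.

Jafarizadeh \cite{J} made the clock rates part of the optimization.
The main result of \cite{J} is that gossip then reaches the optimal rate of continuous-time consensus, on classical and quantum networks, whereas uniform clocks can be suboptimal.
The comparison there is made by solving particular topologies.
The general construction of optimal clocks, which uses detailed balance, may ask one agent to initiate half of all exchanges.

Up to normalization, the continuous-time optimum is the absolute algebraic connectivity of Fiedler \cite{Fiedler}.
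Its dual description by embeddings of maximum variance is given in \cite{SBXD,GHW}.
Can et al.\ \cite{Can} derived clock rates from effective resistances and proved a gain of order $N$ on the barbell graph, relative to uniform clocks with a uniformly chosen neighbor.
Olesker-Taylor and Zanetti \cite{OZ} studied the fastest Markov chains in discrete and in continuous time.
Their discrete-time constraint limits the total weight at a vertex, while a uniform clock limits only the calls that the vertex initiates, so the problems differ.
Still, their dumbbell and binary tree examples readily give gains of order $N$ and $N/\log^2N$ in the present setting, and the construction in \cite{J} implies that the gain is at most $N/2$.
The linear order of the largest gain should therefore be regarded as known.
We are not aware of earlier results on its value, on the extremal networks, or on its order for bounded degree.

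This paper sharpens both parts of the main result of \cite{J}.
Concerning the suboptimality of uniform clocks, Theorem~\ref{thm:main} shows that the largest gain in spectral gap over connected networks of $N$ agents is
\[
\frac{9N}{100}+\frac{9}{20}+O(1/N),
\]
and describes the extremal networks for all large $N$.
Theorem~\ref{thm:sparse} gives the asymptotic value of the largest gain when degrees are bounded by $N^{\alpha}$ or by $N^{o(1)}$, and its order for subgraphs of a lattice.
Concerning the attainment of the continuous-time optimum, Theorem~\ref{thm:cap} shows that no agent needs a share of the clock ticks above $1/6+\sqrt{2/(N-1)}$.
It also gives the asymptotic worst-case loss under every smaller cap, down to the uniform distribution.

The upper bounds rest on one lemma, which decomposes a vector-valued electrical flow in the optimally weighted network into paths.
Bounding eigenvalues by weighted paths goes back to \cite{DS,Sinclair}, and routing along electrical flows is studied in \cite{KM}.
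The passage from scalars to vectors uses the classical Gaussian embedding of Euclidean space in $L^1$.

Section~\ref{sec:classical} describes the model and its dual formulation.
Section~\ref{sec:quantum} recalls why the quantum problem reduces to the classical one.
Section~\ref{sec:opt} contains the theorems and their proofs, and Section~\ref{sec:concl} concludes.

\section{Classical Gossip Algorithm (CGA)}
\label{sec:classical}

Throughout, $\G=(\mathcal V,\mathcal E)$ is a connected simple graph with $N\ge2$ vertices.
In each step, agent $i$ wakes with probability $P_i$ and calls a neighbor $j$ with probability $P_{i,j}$, and the two replace their values by the mean.
Thus the edge $\{i,j\}$ is used with probability $w_{ij}=P_iP_{i,j}+P_jP_{j,i}$.
The mean update, or gossip operator, is
\[
\Wb=\boldsymbol I-\tfrac12\Lap(w),\qquad
\Lap(w)=\sum_{\{i,j\}\in\mathcal E}w_{ij}(\boldsymbol e_i-\boldsymbol e_j)(\boldsymbol e_i-\boldsymbol e_j)^T .
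\]
As in \cite{Boyd,J}, the convergence rate is measured by the spectral gap of $\Wb$.
It equals $\gamma=\frac12\lambda_2(\Lap(w))$, where $\lambda_2$ denotes the second smallest eigenvalue.

\subsection*{Bounded Clock Distribution}

\begin{definition}
For $\beta\ge1/N$, let $\gamma_\beta(\G)$ be the maximum of $\gamma$ over all transition probabilities and all clock distributions with $\max_iP_i\le\beta$.
Write $\gamma_u=\gamma_{1/N}$ and $\gamma_*=\gamma_1$.
The \emph{gain} of $\G$ is $S(\G)=\gamma_*/\gamma_u$.
\end{definition}

Here $\gamma_u$ is the uniform clock optimum of \cite{Boyd} and $\gamma_*$ is the non-uniform optimum of \cite{J}.
Every probability vector on $\mathcal E$ occurs as some $w$.
Hence $\gamma_*$ is the optimal rate of continuous-time consensus with total edge weight $1/2$, as shown in \cite{J}.

\subsection*{Convergence Rate \& Dual Formulation}

An \emph{embedding} is a map $f$ from $\mathcal V$ to a Euclidean space of any finite dimension.
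Writing $\bar f$ for its mean, put
\[
Q(f)=\sum_i\|f_i-\bar f\|^2=\frac1N\sum_{i<j}\|f_i-f_j\|^2,\qquad
g_i=g_i(f)=\max_{j:\{i,j\}\in\mathcal E}\|f_i-f_j\|.
\]
We call $f$ \emph{centered} if $\bar f=0$, and \emph{Lipschitz} if all $g_i\le1$.
Let $M_\beta(f)$ be the maximum of $\sum_iP_ig_i^2$ over clock distributions bounded by $\beta$, and define
\[
A=\max\{Q(f):f\text{ Lipschitz}\},\qquad
B=\max\Big\{Q(f):\sum_ig_i^2\le1\Big\}.
\]
The next lemma is standard duality.
The case $\beta=1$ is in \cite{SBXD,GHW}, and $1/B$ is the vector-valued version of the constant $\lambda_\infty$ of \cite{BHT}.

\begin{lemma}\label{lem:dual}
We have $\gamma_\beta=\frac12\min M_\beta(f)/Q(f)$, where $f$ ranges over nonconstant embeddings. In particular,
\[
\gamma_*=\frac1{2A},\qquad \gamma_u=\frac1{2NB},\qquad S=\frac{NB}{A}.
\]
\end{lemma}

\begin{proof}
The eigenvalue $\lambda_2(\Lap(w))$ is the minimum of $\tr(\Lap(w)X)$ over $X\succeq0$ with $X\boldsymbol1=0$ and $\tr X=1$.
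This trace is bilinear in $X$ and the array $(P_iP_{i,j})$, which ranges over a polytope.
By the minimax theorem we may therefore maximize first.
The matrices $X$ are the Gram matrices of centered embeddings with $Q(f)=1$, and the trace equals $\sum_{i,j}P_iP_{i,j}\|f_i-f_j\|^2$.
Its maximum is $M_\beta(f)$.
\end{proof}

Regard the edges as unit segments. For any point $o$ on any edge,
\begin{equation}\label{eq:basic}
\max\Big\{\frac{N-1}2,\ \frac{\diam(\G)^3}{12}\Big\}\le A\le\sum_i\dist(i,o)^2 .
\end{equation}
The lower bounds come from the regular simplex with unit sides, and from the distance to one end of a longest geodesic.
For the upper bound, extend a Lipschitz $f$ linearly along the edges and use $Q(f)\le\sum_i\|f_i-f(o)\|^2$.

\section{Quantum Gossip Algorithm}
\label{sec:quantum}

Let each vertex hold a qudit of dimension $d\ge2$, and let $U_{i,j}$ swap qudits $i$ and $j$.
The quantum gossip operator is
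\[
\Wb_Q(\boldsymbol\rho)=\sum_{\{i,j\}\in\mathcal E}\frac{w_{ij}}2\big(\boldsymbol\rho+U_{i,j}\boldsymbol\rho\,U_{i,j}^\dagger\big).
\]
Its gap is the least eigenvalue of $\boldsymbol I-\Wb_Q$ on the Hilbert--Schmidt orthogonal complement of the permutation-invariant operators.

This gap equals $\gamma$, as observed in \cite{J}.
Indeed, the theorem of Caputo, Liggett and Richthammer \cite{CLR} says that, for nonnegative weights, all eigenvalues of $\sum w_{ij}(1-(i\,j))$ in every nontrivial irreducible representation of the symmetric group are at least $\lambda_2(\Lap(w))$.
So the quantum gap is at least $\gamma$.
Conversely, let $\sigma^{(i)}$ be a fixed traceless Gell-Mann matrix acting on qudit $i$.
On the operators $\sum_iy_i\sigma^{(i)}$ with $\sum_iy_i=0$, the map $\Wb_Q$ acts by $y\mapsto\Wb y$, which gives equality.
All statements below about $\gamma_\beta$ and $S$ therefore hold for quantum gossip, for every $d\ge2$.

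\section{Optimization of the Convergence Rate}
\label{sec:opt}

We first derive bounds valid for all topologies and then evaluate the barbell topology.
The last two subsections treat uniform clocks and bounded non-uniform clocks.

\subsection{Bounds Obtained through Electrical Flows}

All paths are simple.
For a path $\pi$, let $|\pi|$ be its number of edges, and let $\len(\pi)$ be the sum of $\|f_i-f_j\|$ over its edges, where $f$ is the embedding under discussion.

\begin{lemma}\label{lem:paths}
For every centered embedding $f$ there are weights $\nu_\pi\ge0$ on the paths with at least one edge such that
\begin{enumerate}
\item[(a)] the paths having $i$ as an endpoint have total weight $\|f_i\|$, for each $i$;
\item[(b)] $\sum_\pi\nu_\pi|\pi|\le\sqrt{A\,Q(f)}$;
\item[(c)] $Q(f)\le\sum_\pi\nu_\pi\len(\pi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w$ attain $\gamma_*$, so that $\sum w_{ij}=1$ and $\lambda_2(\Lap(w))=1/A$.
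Let $h$ be the centered solution of $\Lap(w)h=f$, taken in each coordinate.

For a vector $\zeta$, send the current $w_{ij}\langle\zeta,h_i-h_j\rangle$ from $i$ to $j$.
The net outflow at $i$ is $\langle\zeta,f_i\rangle$.
The flow is acyclic, because $\langle\zeta,h\rangle$ strictly decreases along it.
It therefore decomposes into weighted paths from vertices of positive outflow to vertices of negative outflow.
The paths with endpoint $i$ have total weight $|\langle\zeta,f_i\rangle|$, and those through $\{i,j\}$ have total weight $w_{ij}|\langle\zeta,h_i-h_j\rangle|$.
Removing paths greedily in a fixed order makes the weights measurable in $\zeta$.

Let $\zeta$ be standard Gaussian, so that $\mathbb E|\langle\zeta,y\rangle|=\|y\|\,\mathbb E|\zeta_1|$.
Define $\nu_\pi$ as the expected weight of $\pi$ divided by $\mathbb E|\zeta_1|$.
Then (a) holds, and the paths through $\{i,j\}$ have total weight $w_{ij}\|h_i-h_j\|$.
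By Cauchy--Schwarz,
\[
\sum_\pi\nu_\pi|\pi|=\sum_{\mathcal E}w_{ij}\|h_i-h_j\|
\le\Big(\sum_{\mathcal E}w_{ij}\|h_i-h_j\|^2\Big)^{1/2}
=\langle f,\Lap(w)^{+}f\rangle^{1/2}\le\sqrt{A\,Q(f)},
\]
where $^+$ denotes the pseudoinverse. Finally,
\[
Q(f)=\sum_{\mathcal E}w_{ij}\langle h_i-h_j,f_i-f_j\rangle
\le\sum_{\mathcal E}w_{ij}\|h_i-h_j\|\,\|f_i-f_j\|=\sum_\pi\nu_\pi\len(\pi).\qedhere
\]
\end{proof}

For a path $\pi$ with $\ell$ edges and for $p\in\{1,2\}$, we have
\begin{equation}\label{eq:charge}
\sum_{\{i,j\}\in\pi}\|f_i-f_j\|^p\le\frac{\ell}{\ell+1}\sum_{i\in\pi}g_i^p,
\qquad\text{and hence}\qquad
\len(\pi)\le\frac{\ell}{\sqrt{\ell+1}}\Big(\sum_{i\in\pi}g_i^2\Big)^{1/2}.
\end{equation}
To see this, fix a vertex of $\pi$, charge each edge to its end farther from that vertex, and average over the $\ell+1$ choices.

For an integer $k\ge1$, let $V_k=\max_i|\{j:\dist(i,j)<k\}|$ and
\[
\kappa_k=\max_{\ell=1,2,\ldots}\frac{\ell^2}{(\ell+1)(\ell+2k)^2}\le\frac1{8k}.
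\]
For $k=1$ the terms are $1/18,\ 1/12,\ 9/100,\ 4/45,\ldots$, and they decrease from $\ell=3$ on.
So $\kappa_1=9/100$.

\begin{lemma}\label{lem:AB}
For every connected graph and every $k\ge1$,
\[
B\le\tfrac12\sqrt{NA},\qquad \sqrt B\le\sqrt{\kappa_kA}+\sqrt{kV_k}.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:paths} to a centered $f$ with $\sum g_i^2=1$ and $Q(f)=B$.
By (a), $\sum\nu_\pi=\frac12\sum\|f_i\|\le\frac12\sqrt{NB}$.
By \eqref{eq:charge}, $\len(\pi)\le|\pi|^{1/2}$.
Thus (c), Cauchy--Schwarz and (b) give $B^2\le\frac12\sqrt{NB}\sqrt{AB}$, which is the first bound.

For the second, put $E_i=\sum_{j:\dist(i,j)<k}g_j^2$, so that $\sum_iE_i\le V_k$.
Split each path into two end segments of at most $k$ edges and, if $|\pi|>2k$, a middle segment of $|\pi|-2k$ edges.
The segment at an endpoint $i$ has length at most $\sqrt{kE_i}$.
By \eqref{eq:charge}, the middle segment has length at most $\sqrt{\kappa_k}\,|\pi|$.
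Therefore
\[
B\le\sum_i\|f_i\|\sqrt{kE_i}+\sqrt{\kappa_k}\sum_\pi\nu_\pi|\pi|\le\sqrt{kV_kB}+\sqrt{\kappa_kAB}.\qedhere
\]
\end{proof}

\subsection{Barbell Topology}

A \emph{four-block graph} has a path $K=v_0v_1v_2v_3$ and a partition $C_0,\ldots,C_3$ of $\mathcal V$, with $v_a\in C_a$, such that the three edges of $K$ are the only edges between different blocks.
On such a graph let $t_i=a$ for $i\in C_a$.
Let $r$ take the values $1,\frac13,-\frac13,-1$ on $v_0,\ldots,v_3$ and vanish elsewhere.
Put
\[
T=Q(t),\qquad h^0=\tfrac53t+r,\qquad \mu=\overline{h^0}=\tfrac53\bar t .
\]
The function $h^0$ is Lipschitz.
It equals $1,2,3,4$ along $K$, it is $0$ on $C_0\setminus K$, and it is $5$ on $C_3\setminus K$.
Since $\sum r_i=0$, $\sum t_ir_i=-10/3$ and $\sum r_i^2=20/9$, we have $Q(h^0)=\frac{25}9T-\frac{80}9$.
Together with a direct expansion of $Q(h^0)$, this gives
\begin{equation}\label{eq:h0}
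\frac9{100}Q(h^0)=\frac T4-\frac45,\qquad
Q(h^0)=N\mu(5-\mu)-\sum_ih^0_i(5-h^0_i).
\end{equation}

For $m+n+4=N$, let $\mathcal H(m,n)$ be the family of four-block graphs with block sizes $m+1,1,1,n+1$ in which $v_0$ and $v_3$ are adjacent to all other vertices of their blocks.
Its \emph{barbell} is the member in which $C_0$ and $C_3$ are cliques.

\begin{lemma}\label{lem:barbell}
The barbell has the largest gain in $\mathcal H(m,n)$.
If $n=\lceil N/5\rceil$, every member of $\mathcal H(m,n)$ satisfies $S\ge\frac{9N}{100}+\frac9{20}-O(1/N)$.
\end{lemma}

\begin{proof}
Take a member of the family and an embedding $f$ with $\sum g_i^2=1$ and $Q(f)=B$.
Testing with $t$ shows $B\ge T/4>1$.
On each of $C_0\setminus K$ and $C_3\setminus K$, replace $f$ by its mean over that set, and let $\theta$ be the sum of the squared changes.
The new embedding has $Q=B-\theta$.
On the barbell it has $\sum g_i^2\le1-\theta$, since the terms outside $K$ drop by at least $\theta$ in total and, by convexity, those on $K$ do not increase.
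As $B>1\ge\theta$, it is nonconstant, and $(B-\theta)/(1-\theta)\ge B$.
So passing to the barbell does not decrease $B$.
Adding edges does not increase $A$, which proves the first claim.

Now let $n=\lceil N/5\rceil$ with $N$ large. Then $\mu=(10+5n)/N\in[1,1+15/N]$.
The point $o$ of $K$ at distance $\mu-1$ from $v_0$ satisfies $\dist(i,o)=|h_i^0-\mu|$.
By \eqref{eq:basic} and \eqref{eq:h0}, $A=Q(h^0)=4N+O(1)$.

Let $f=t$ on $K$ and $f=t+4(t-\bar t)/T$ elsewhere.
With $T'=\sum_{i\notin K}(t_i-\bar t)^2=T-O(1)$, we get
\[
\sum_ig_i^2=4\Big(1+\frac{4T'}{T^2}\Big),\qquad
Q(f)\ge\frac{\langle f,t-\bar t\rangle^2}{T}=T\Big(1+\frac{4T'}{T^2}\Big)^2 .
\]
Hence $B\ge T/4+T'/T=\frac9{100}A+\frac95-O(1/N)$. Multiplying by $N/A$ completes the proof.
\end{proof}

\subsection{Optimization with Uniform Clock Distribution}

\subsubsection{Arbitrary Topologies}

Lemma~\ref{lem:AB} with $k=1$ and \eqref{eq:basic} already give, for every $N\ge2$,
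\[
S\le\Big(\tfrac3{10}\sqrt N+\sqrt{2N/(N-1)}\Big)^2 .
\]
An analysis of near equality yields the constant term and the extremal graphs.

\begin{theorem}\label{thm:main}
The maximum of $S(\G)$ over connected graphs with $N$ vertices is
\[
\frac{9N}{100}+\frac9{20}+O(1/N).
\]
For all sufficiently large $N$, every maximizer belongs to a family $\mathcal H(m,n)$ with $n=N/5+O(1)$, and the barbell of that family is also a maximizer.
\end{theorem}

\begin{proof}
Choose an arbitrary maximizer for each $N$, and let $N\to\infty$.
The letter $c$ denotes positive constants independent of $N$.
By Lemma~\ref{lem:barbell}, $B\ge\frac9{100}A$ for large $N$.
Together with $B\le\frac12\sqrt{NA}$ and \eqref{eq:basic}, this shows that $A$ and $B$ are $\Theta(N)$ and that $\diam(\G)=O(N^{1/3})$.
Fix a centered $f$ with $\sum g_i^2=1$ and $Q(f)=B$, and take $\nu$ from Lemma~\ref{lem:paths}.

\medskip\noindent\emph{Step 1: four vertices carry almost all of $\sum g_i^2$.}
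Let $\pi^\circ$ be $\pi$ without its endpoints, with $\len(\pi^\circ)=0$ if $|\pi|\le2$.
The end edges contribute at most $\sum_i\|f_i\|g_i\le\sqrt B$ to the sum in (c).
Therefore
\[
\sum_\pi\nu_\pi\len(\pi^\circ)\ge B-\sqrt B,\qquad
\sum_\pi\nu_\pi|\pi|\le\sqrt{AB}\le\tfrac{10}3B,
\]
and some path has $\len(\pi^\circ)\ge\frac3{10}(1-B^{-1/2})|\pi|$.
If $|\pi|\ne5$, then \eqref{eq:charge} gives $\len(\pi^\circ)\le\sqrt{4/45}\,|\pi|$, and $\sqrt{4/45}<3/10$.
So for large $N$ this path has five edges.
Write $K=\pi^\circ=v_0v_1v_2v_3$.
By \eqref{eq:charge}, $\sum_{i\in K}g_i\ge\frac43\len(K)\ge2-2B^{-1/2}$, whence
\begin{equation}\label{eq:conc}
\sum_{i\in K}\big(g_i-\tfrac12\big)^2+\sum_{i\notin K}g_i^2=2-\sum_{i\in K}g_i=O(N^{-1/2}).
\end{equation}

\medskip\noindent\emph{Step 2: $\G$ is a four-block graph.}
Put $d_i=\dist(i,K)$, and let $v_{t_i}$ be a vertex of $K$ nearest to $i$.
Cauchy--Schwarz along a geodesic and \eqref{eq:conc} give
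\[
\|f_i-f_{v_{t_i}}\|^2\le d_i\sum_{j\notin K}g_j^2=O(N^{-1/6}).
\]
The points $f_{v_a}$ have bounded mutual distances.
Consider any subsequence along which they converge, after isometries, to points $z_0,\ldots,z_3\in\mathbb R^3$.
Uniformly in $i,j$ we have $\|f_i-f_j\|=\|z_{t_i}-z_{t_j}\|+o(1)$.
By \eqref{eq:conc}, for large $N$ an edge $\{i,j\}$ satisfies $\|z_{t_i}-z_{t_j}\|\le\frac12$ if both ends lie in $K$, and $z_{t_i}=z_{t_j}$ otherwise.
Also $B=Q(i\mapsto z_{t_i})+o(N)$, so the $z_a$ are not all equal.

Place the origin at the center of the smallest ball containing the $z_a$, and let $R>0$ be its radius.
The embedding equal to $2z_{t_i}$ for $i\in K$ and to $(2+1/R)z_{t_i}$ for $i\notin K$ is Lipschitz.
Hence
\[
\tfrac{100}9B\ge A\ge(2+1/R)^2B-o(N),
\]
which forces $R\ge3/4$.
On the other hand, the midpoint of $z_1$ and $z_2$ lies within $1/4$ of these two points and within $3/4$ of $z_0$ and $z_3$.
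So $R=3/4$, and this midpoint is the center.
The center of a smallest enclosing ball lies in the convex hull of the points on its boundary, so $z_0$ and $z_3$ are antipodal.
Then $\|z_0-z_3\|=3/2$, and consequently $\|z_a-z_b\|=|a-b|/2$ for all $a,b$.

All subsequential limits thus agree.
It follows that for large $N$ the sets $C_a=\{i:t_i=a\}$ make $\G$ a four-block graph, and
\begin{equation}\label{eq:first}
B=T/4+o(N).
\end{equation}
Reversing $K$ if necessary, assume $\mu\le5/2$.
Since $T=\Theta(N)$, the inequalities $T\le3N\bar t$ and $T\le9(N-|C_a|)$ show that $\mu\ge c$ and $1-|C_a|/N\ge c$.

\medskip\noindent\emph{Step 3: a lower bound for $A$.}
Define
\[
Z=\sum_{i\in(C_0\cup C_3)\setminus K}(d_i-1)+\sum_{i\in C_1\cup C_2}d_i,\qquad
\delta=(1-\mu)_+,\qquad \delta'=(\mu-1)_+ .
\]
The nonnegative integer $Z$ vanishes exactly when the blocks are as in the definition of $\mathcal H(m,n)$.
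We improve $h^0$ in two ways.

First let $u_i=1-d_i$ on $C_0\setminus K$, $u_i=d_i-1$ on $C_3\setminus K$, and $u_i=0$ elsewhere.
The embedding
\[
i\mapsto\big(h^0_i+u_i,\ \tfrac23d_i\mathbf 1_{C_1}(i),\ \tfrac23d_i\mathbf 1_{C_2}(i)\big)
\]
is Lipschitz, since its edges inside $C_1$ or $C_2$ have length at most $\sqrt5/3$ and all other edges change only the first coordinate, by at most $1$.
For the first coordinate,
\[
Q(h^0+u)\ge Q(h^0)+2\mu\sum_{C_0\setminus K}(d_i-1)+2(5-\mu)\sum_{C_3\setminus K}(d_i-1).
\]
By Cauchy--Schwarz, the other two contribute at least $\frac49(1-|C_a|/N)\sum_{C_a}d_i^2$ for $a=1,2$.
Hence $A\ge Q(h^0)+cZ$.

Next suppose $\delta>0$. Then $\bar t<3/5$, so $m=|C_0|-1\ge N/3$ for large $N$.
Put $s=\delta/4$.
Define $h_i=(s,\sqrt{2s-s^2}\,\boldsymbol e_i)$ for $i\in C_0\setminus K$, and $h_i=(h_i^0,0)$ otherwise.
The moved points remain at distance $1$ from $h_{v_0}=(1,0)$ and are within distance $1$ of each other, so $h$ is Lipschitz.
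In the identity $Q(h)=\sum_i\|h_i-h_{v_0}\|^2-N\|\bar h-h_{v_0}\|^2$, the first sum is the same as for $h^0$.
Therefore
\[
Q(h)-Q(h^0)=N\delta^2-N\Big(\delta-\frac{ms}N\Big)^2-\frac{m(2s-s^2)}N
\ge ms\delta-2s\ge\frac{N\delta^2}{24}-\frac3{2N}.
\]
Averaging the two bounds and using \eqref{eq:h0}, we obtain, whether or not $\delta>0$,
\begin{equation}\label{eq:Alow}
\frac9{100}A\ge\frac T4-\frac45+c(Z+N\delta^2)-O(1/N).
\end{equation}
Since $\frac9{100}A\le B$, comparison with \eqref{eq:first} gives $Z=o(N)$.

\medskip\noindent\emph{Step 4: an upper bound for $B$.}
For $a=1,2,3$, let $\chi_a$ be the indicator of $\{t\ge a\}$ minus its mean.
These vectors sum to $\tilde t=t-\bar t$.
Since $|C_1|+|C_2|\le Z+2=o(N)$, we have $\|\chi_a-\tilde t/3\|^2=o(N)$.
The numbers $\omega_a=4\langle\chi_a,\tilde t\rangle/T$ therefore sum to $4$ and tend to $4/3$.

Use uniform clocks with the following transition probabilities.
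Every $i\notin K$ calls a fixed neighbor closer to $K$, its parent.
Agent $v_0$ calls $v_1$, and $v_3$ calls $v_2$.
Agent $v_1$ calls $v_0$ with probability $\omega_1-1$ and otherwise calls $v_2$.
Agent $v_2$ calls $v_3$ with probability $\omega_3-1$ and otherwise calls $v_1$.
Then $Nw$ is supported on a spanning tree, with weights $\omega_1,\omega_2,\omega_3$ on $K$ and weight $1$ on the other edges.

For $i\notin K$, let $\mathcal T_i$ consist of $i$ and its descendants, and let $\psi_i$ be its indicator minus its mean.
In a tree, the current through an edge equals the total current injected on one side of it.
Consequently
\[
\Lap(Nw)^+=H_0+H_1,\qquad
H_0=\sum_{a=1}^3\frac{\chi_a\chi_a^T}{\omega_a},\qquad
H_1=\sum_{i\notin K}\psi_i\psi_i^T,
\]
and Lemma~\ref{lem:dual} gives $B\le\|H_0+H_1\|$.

Put $\phi=\tilde t/\sqrt T$.
By the choice of $\omega_a$ we have $H_0\phi=\frac T4\phi$, and $H_0$ has norm $o(N)$ on $\phi^\perp$.
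Moreover,
\[
\sum_{i\notin K}(|\mathcal T_i|-1)=\sum_{i\notin K}(d_i-1)\le Z.
\]
For centered $y$, we have $\langle y,\psi_i\rangle^2\le2y_i^2+2(|\mathcal T_i|-1)\|y\|^2$, so $\|H_1\|\le2(1+Z)$.
As $\phi$ is constant on $\mathcal T_i$ and $\phi_i^2\le9/T$,
\[
\langle\phi,H_1\phi\rangle=\sum_{i\notin K}|\mathcal T_i|^2\phi_i^2\le1+\frac{9(Z^2+2Z)}T .
\]
For a unit vector $y$ whose component in $\phi^\perp$ has norm $\xi$, it follows that
\[
\langle y,(H_0+H_1)y\rangle\le\frac T4+\langle\phi,H_1\phi\rangle+2\|H_1\|\xi-\Big(\frac T4-o(N)\Big)\xi^2 .
\]
Maximizing over $\xi$ gives
\begin{equation}\label{eq:Bup}
B\le\frac T4+1+O\big((1+Z)^2/N\big).
\end{equation}

\medskip\noindent\emph{Step 5: conclusion.}
Subtract \eqref{eq:Alow} from \eqref{eq:Bup}.
Because $Z=o(N)$, the term $O(Z^2/N)$ is absorbed by $cZ$, and
\begin{equation}\label{eq:diff}
0\le B-\frac9{100}A\le\frac95-c(Z+N\delta^2)+O(1/N).
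\end{equation}
Thus $Z=O(1)$, and $h^0_i\in\{0,5\}$ for all but $O(1)$ vertices.
By \eqref{eq:h0} and $0\le\mu\le5/2$,
\begin{equation}\label{eq:A4}
A/N\ge4+(\mu-1)(4-\mu)-O(1/N)\ge4+\tfrac32\delta'-4\delta-O(1/N).
\end{equation}
Since $\G$ is a maximizer, Lemma~\ref{lem:barbell} gives $B-\frac9{100}A\ge\frac9{20}\cdot\frac AN-O(1/N)$.
Combining this with \eqref{eq:diff} and \eqref{eq:A4},
\[
c(Z+N\delta^2)+\tfrac{27}{40}\delta'\le\tfrac95\delta+O(1/N).
\]
This forces $\delta=O(1/N)$, then $\delta'=O(1/N)$, and $Z=0$ for large $N$.
So $\G\in\mathcal H(m,n)$ with $(10+5n)/N=\mu=1+O(1/N)$.
Finally, \eqref{eq:diff} and \eqref{eq:A4} give
\[
S=\frac{9N}{100}+\frac NA\Big(B-\frac9{100}A\Big)\le\frac{9N}{100}+\frac9{20}+O(1/N).
\]
The matching lower bound and the statement about the barbell are in Lemma~\ref{lem:barbell}.
\end{proof}

\subsubsection{Sparse Topologies}

Let $S(N,\Delta)$ be the largest gain of a connected graph with $N$ vertices and degrees at most $\Delta$.

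\begin{theorem}\label{thm:sparse}
As $N\to\infty$, the following hold.
\begin{enumerate}
\item[(i)] For fixed $0<\alpha\le1$, \ $S(N,\lfloor N^\alpha\rfloor)=(\kappa_{\lceil1/\alpha\rceil}+o(1))N$.
\item[(ii)] If $3\le\Delta=N^{o(1)}$, then $S(N,\Delta)=(1+o(1))\,N/(8\log_{\Delta-1}N)$.
\item[(iii)] For fixed $D\ge2$, the largest gain of a connected $N$-vertex subgraph of the lattice $\mathbb Z^D$ is $\Theta(N^{1-1/D})$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bounds.}
For $\Delta\ge3$ we have $V_k\le3(\Delta-1)^{k-1}$.
Lemma~\ref{lem:AB} and $A\ge N/4$ give
\[
\sqrt S\le\sqrt{\kappa_kN}+2\sqrt{kV_k}.
\]
In (i), take $k=\lceil1/\alpha\rceil$. Then $\alpha(k-1)<1$, so $kV_k=o(N)$.
In (ii), $\Lambda=\log_{\Delta-1}N$ tends to infinity.
For $k=\lfloor\Lambda-3\log_2\Lambda\rfloor$ we get $kV_k\le3N/\Lambda^2$ and $\kappa_k\le(1+o(1))/(8\Lambda)$.
In (iii), the inclusion in $\mathbb R^D$ is Lipschitz.
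For a small $c=c(D)>0$ and large $N$, every ball of radius $cN^{1/D}$ holds at most $N/2$ lattice points, so $A\ge\frac12c^2N^{1+2/D}$.
Now use $S\le\frac12N\sqrt{N/A}$ from Lemma~\ref{lem:AB}.

\emph{Lower bounds.}
Take two rooted trees of depth at most $k$ whose sizes differ by at most one.
Join their roots by a path of $\ell=o(N)$ edges, so that there are $N$ vertices in all.
By \eqref{eq:basic}, $A\le N(k+\ell/2)^2$.
The function that is constant on each tree and has unit increments along the path has $\sum g_i^2=\ell+1$ and $Q\ge(1-o(1))N\ell^2/4$.
Hence
\[
S\ge(1-o(1))\frac{\ell^2}{(\ell+1)(\ell+2k)^2}\,N.
\]
The degrees can be kept at most $\Delta$ if $(\Delta-1)^k\ge N/2$.
For (i), take $k=\lceil1/\alpha\rceil$ and an $\ell$ attaining $\kappa_k$.
For (ii), take $k=\lceil\Lambda\rceil$ and $\ell=2k$.
For (iii), take $\ell=2k=\Theta(N^{1/D})$, and grow the trees by breadth-first search from the corners of the orthants $\{x\le0\}$ and $\ell\boldsymbol e_1+\{x\ge0\}$.
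\end{proof}

\subsection{Optimization with Bounded Non-Uniform Clock Distribution}

For $\beta>0$ and integers $\ell\ge1$, define
\[
x_\ell=\min\Big\{(\ell+1)\beta,\ \frac{\ell}{\ell+2}\Big\},\qquad
\Phi_\ell(\beta)=\frac1{(\ell+2)^2}\Big(\frac{\ell^2}{x_\ell}+\frac4{1-x_\ell}\Big),\qquad
\Phi(\beta)=\sup_{\ell\ge1}\Phi_\ell(\beta).
\]
By Cauchy--Schwarz, $\Phi_\ell\ge1$, with equality exactly when $\beta\ge\ell/((\ell+1)(\ell+2))$.
The largest of these thresholds is $1/6$, so $\Phi(\beta)=1$ if and only if $\beta\ge1/6$.
Also $\Phi\ge\Phi_3\ge9/(100\beta)$.
If $\Phi_\ell>1$, then $\ell^2/x_\ell\le\ell/\beta$ and $4/(1-x_\ell)\le2(\ell+2)\le2/\beta$, so $\Phi_\ell\le1/((\ell+2)\beta)$.
The supremum is therefore attained at some $\ell\le9$.

\begin{theorem}\label{thm:cap}
\begin{enumerate}
\item[(i)] On every connected graph with $N\ge2$ vertices, $\gamma_\beta=\gamma_*$ whenever $\beta\ge\frac16+\sqrt{2/(N-1)}$.
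\item[(ii)] Uniformly for $1/N\le\beta\le1$, the maximum of $\gamma_*/\gamma_\beta$ over connected graphs with $N$ vertices is $(1+O(N^{-1/2}))\,\Phi(\beta)$.
\end{enumerate}
In particular, the constant $1/6$ in (i) cannot be lowered.
\end{theorem}

\begin{proof}
Let $f$ be a centered minimizer in Lemma~\ref{lem:dual}, and write $Q=Q(f)$ and $M=M_\beta(f)$.
Then $\gamma_*/\gamma_\beta=Q/(AM)$.
Let $\tau$ be the $\lceil1/\beta\rceil$-th largest of the $g_i$, and put $\eta_i=(g_i^2-\tau^2)_+$ and $\eta=\sum_i\eta_i$.
Assigning the clock probabilities greedily shows that
\[
M=\tau^2+\beta\eta.
\]
Take $\nu$ from Lemma~\ref{lem:paths}.

(i) Consider a path with endpoints $i,j$ and $|\pi|=\ell+2\ge2$.
Apply \eqref{eq:charge} with $p=2$ to its interior.
The sum of the squared lengths of its edges is then at most
\[
|\pi|\tau^2+\eta_i+\eta_j+\frac{\ell}{\ell+1}\eta\le|\pi|\Big(\tau^2+\frac\eta6\Big)+\eta_i+\eta_j .
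\]
The last bound also holds if $|\pi|=1$.
By Cauchy--Schwarz, Lemma~\ref{lem:paths} and $\|f_i\|\le\sqrt Q$,
\[
Q^2\le\sqrt{AQ}\,\Big(\sqrt{AQ}\Big(\tau^2+\frac\eta6\Big)+\sqrt Q\,\eta\Big)
=AQ\Big(\tau^2+\Big(\frac16+\frac1{\sqrt A}\Big)\eta\Big).
\]
Since $A\ge(N-1)/2$, the assumption on $\beta$ gives $Q\le AM$. Thus $\gamma_\beta=\gamma_*$.

(ii) For a path with endpoints $i,j$ and $|\pi|=\ell+2\ge3$, inequality \eqref{eq:charge} and Cauchy--Schwarz give
\begin{align*}
\len(\pi)-\sqrt{\eta_i}-\sqrt{\eta_j}
&\le2\tau+\ell\Big(\tau^2+\frac{\eta}{\ell+1}\Big)^{1/2}\\
&\le\Big(\frac4{1-x_\ell}+\frac{\ell^2}{x_\ell}\Big)^{1/2}\Big(\tau^2+\frac{x_\ell\,\eta}{\ell+1}\Big)^{1/2}
\le|\pi|\sqrt{\Phi M}.
\end{align*}
For $|\pi|\le2$ the left side is at most $|\pi|\tau$, so the final bound holds as well.
Lemma~\ref{lem:paths} yields $Q\le\sqrt{\Phi MAQ}+\sqrt{Q\eta}$.
Using $\eta\le M/\beta\le\frac{100}9\Phi M$, we conclude that
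\[
\frac{\gamma_*}{\gamma_\beta}\le\Phi(\beta)\Big(1+\frac{10}{3\sqrt A}\Big)^2=(1+O(N^{-1/2}))\,\Phi(\beta).
\]

The lower bound is trivial if $\Phi(\beta)=1$.
Otherwise choose $\ell\le9$ attaining $\Phi$, so that $x=x_\ell=(\ell+1)\beta$.
Join the centers of two stars, whose sizes differ by at most one, by a path of $\ell$ edges, with $N$ vertices in all.
By \eqref{eq:basic}, $A\le N(\ell+2)^2/4$.
Put $s=2x/(\ell(1-x))\le1$.
Let $f$ take the values $0,\ldots,\ell$ along the path, and $-s$ and $\ell+s$ on the leaves at the respective ends.
Then $M_\beta(f)\le x+(1-x)s^2$ and $Q(f)\ge(1-O(1/N))N(\ell+2s)^2/4$.
Since
\[
\frac{(\ell+2s)^2}{x+(1-x)s^2}=\frac{\ell^2}x+\frac4{1-x},
\]
Lemma~\ref{lem:dual} gives $\gamma_*/\gamma_\beta\ge(1-O(1/N))\,\Phi(\beta)$.
\end{proof}

\section{Conclusion}
\label{sec:concl}

Optimizing the clock rates multiplies the best spectral gap of classical or quantum gossip by at most $9N/100+9/20+O(1/N)$, and for large $N$ an unbalanced barbell is extremal.
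For a fixed degree bound $\Delta\ge3$, the largest factor is asymptotic to $N/(8\log_{\Delta-1}N)$.
The continuous-time optimum is always reachable with every clock probability at most $1/6+o(1)$, and the function $\Phi$ gives the asymptotic worst-case price of a smaller cap.
These constants concern the spectral gap, and we make no claim about sharp constants for the $\epsilon$-averaging time.
The extremal networks for small $N$ and the leading constant for lattices remain to be determined.

\end{document}
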